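# Gaussian Broadcast Streams with Overlapping Windows: Limits of Joint Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When messages arrive faster than their deadlines expire, their transmission windows overlap. Nikbakht, Egan, Gorce and Poor proposed Marton coding for two such messages and reported gains over time sharing. We bound what any code can gain when the arrivals continue indefinitely. One message arrives every $n$ channel uses, and its receiver listens only during the $Tn$ channel uses from arrival to deadline. All receivers have unit Gaussian noise, each block has power at most $P$, and the encoder uses only messages whose windows are open.

For error probabilities that vanish subexponentially in $n$, we prove that the dispersion is at least $2\gamma(P)V/(T+1)$. Here $V$ is the Gaussian channel dispersion and $\gamma(P)=1-O(P^4)$ is explicit. For odd $T$, grouping messages into batches and using a block code achieves $2V/(T+1)$, and at $P=5$ no code reduces the resulting backoff from capacity by more than $0.55\%$. At high power batching is no longer nearly optimal: a layered dirty-paper scheme and our converse meet at $V/T$ as $P\to\infty$. Finally, we show that the strong converse holds at a fixed per-message error probability $\epsilon$ if and only if $\epsilon\le(2T-2)^{2T-2}/(2T-1)^{2T-1}$.

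**Index Terms:** Low-latency communications, broadcast channels, overlapping windows, dispersion, dirty-paper coding, strong converse.

## I. Introduction

In a low-latency downlink, a new packet may arrive before the deadline of the previous one. The transmitter can then give each packet part of its window, or encode the packets jointly so that each uses its whole window.

Nikbakht, Egan, Gorce and Poor [1] studied this choice for two messages sent to two receivers. In their model a receiver observes the channel only between the arrival and the deadline of its own message. They used Marton coding on the overlap, derived second-order achievability bounds, and found numerical gains over time sharing. They gave no broadcast converse, so the size of the possible gain remained open.

We address this question for a steady stream of messages, which is the situation that motivates [1]. We keep the rules of [1] for the encoder and the receivers, and take periodic arrivals and equal noise levels. Two questions arise:

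1. By how much can joint encoding reduce the backoff from capacity?
2. For which error probabilities is the capacity still the correct first-order term?

### A. Related Work

*1) Finite Blocklength Regime:* For one message and $n$ uses of a Gaussian channel, the largest code has size given by $\log M\approx nC-\sqrt{nV}\,\mathbb Q^{-1}(\epsilon)$. This holds for fixed $\epsilon$ [2] and for subexponentially vanishing $\epsilon$ [3].

*2) Heterogeneous Decoding Deadlines:* Early decoding, and inner and outer bounds, for two receivers with different deadlines appear in [4], [5]. In those works both receivers start listening at the same time.

*3) Streaming:* The closest converse results concern one receiver that retains all past outputs. Sahai [6] bounded the error exponent with delay by combining a change of measure with a decoder that is given the earlier messages. Lee, Tan and Khisti [7], [8] showed that a delay of $T$ blocks reduces the dispersion from $V$ to exactly $V/T$, for output-symmetric discrete channels and a range of moderate deviations. Our converse starts from their argument. We know of no earlier second-order converse that captures the cost of a receiver starting to listen only when its message arrives.

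*4) Broadcast Channels in the Finite Blocklength Regime:* Superposition coding and concatenate-and-code are analyzed in [9]. The latter is what we call batching. Tan [10] determined the second-order region for two receivers with distinct noise levels and a common window. Scarlett [11] found the dispersion of Costa's dirty-paper coding [12].

*5) Tools:* We borrow Poisson codebooks from [13], and the link between information and estimation from [14], [15]. We use the entropy power inequality as in [16], and Gaussian concentration of information densities as in [17]. The constant in our strong converse is the known threshold of the local lemma for finitely dependent sequences [18], [19]. The code that breaks the strong converse uses the known extremal events for that lemma, and resembles the construction of nontransitive random variables in [20].

### B. Main Contributions

The following results hold in the model of Section II. The first two concern subexponentially vanishing error probabilities.

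- We prove a second-order converse for all codes. It exceeds the streaming benchmark $V/T$ at every power. For odd $T$ it matches batching up to an explicit factor $\gamma(P)$, which is about $0.989$ at $P=5$.
- We extend the joint encoding idea of [1] to several staggered layers. For every $T$, this scheme meets the converse as $P\to\infty$.
- We find the exact range of fixed error probabilities for which the strong converse holds. For pairwise overlaps the range is $\epsilon\le4/27$.

### C. Organization

Section II gives the model and Section III the coding scheme. Section IV states the results, Section V discusses them, and Section VI concludes. The proofs are in the appendices.

### D. Notation

Logarithms are natural, $[a:b]=\{a,\dots,b\}$, and $\mathbb Q$ is the standard Gaussian tail function. Vectors are bold, and a set used as a subscript denotes the corresponding tuple. We write $O_{\mathbb P}(\cdot)$ for boundedness in probability. Throughout,
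$$C=\tfrac12\log(1+P),\qquad V=\frac{P(P+2)}{2(1+P)^2}.$$
Note that $\tanh C=P/(P+2)$.

## II. Problem Setup

Fix $P>0$ and an integer $T\ge2$. Time is divided into blocks of $n$ channel uses. The messages $W_1,W_2,\dots$ are independent and uniform on $[1:M]$. Message $W_k$ is *open* during its window, which consists of the blocks $\mathcal I_k=[k:k+T-1]$.

As in [1], the input depends only on open messages:
$$\mathbf X_b=f_b(W_{b-T+1},\dots,W_b),\qquad \|\mathbf X_b\|^2\le nP. \tag{1}$$
Indices below $1$ are omitted, and the encoders $f_b$ may vary with $b$. The outputs are
$$\mathbf Y_b=\mathbf X_b+\mathbf Z_b,$$
where the $\mathbf Z_b\sim\mathcal N(\mathbf 0,\mathsf I_n)$ are independent of each other and of the messages. Receiver $k$ forms an estimate $\hat W_k$ from $\mathbf Y_{\mathcal I_k}$ alone. Errors are counted per message, so it does not matter whether different receivers see the same noise or independent copies.

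**Definition 1.** An $(n,M,\epsilon)$-code satisfies $\mathbb P[\hat W_k\ne W_k]\le\epsilon$ for every $k$. Let $M^*(n,\epsilon)$ be the largest $M$ for which such a code exists. For $\epsilon<1/2$, the normalized backoff is
$$\beta(n,\epsilon)=\frac{nC-\log M^*(n,\epsilon)}{\sqrt n\,\mathbb Q^{-1}(\epsilon)}.$$

A sequence $\epsilon_n$ is *moderate* if $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$. For such a sequence, $\beta_-$ and $\beta_+$ denote the lower and upper limits of $\beta(n,\epsilon_n)$. Their squares play the role of the dispersion. Time sharing, with one block per message, gives $\beta_+\le\sqrt V$.

## III. Random Coding Scheme

Choose a number of layers $m\ge1$ and a batch size $g\ge1$ with
$$(m+1)g\le T+1. \tag{2}$$
Choose levels $0=p_0<p_1<\dots<p_m=P$, and put $q_i=p_i-p_{i-1}$ and $\alpha_i=q_i/(1+p_i)$.

### A. Encoding

*1) Schedule:* Batch $j$ consists of $W_{(j-1)g+1},\dots,W_{jg}$. It occupies layer $i\equiv j\pmod m$ during the $mg$ blocks $[jg:(j+m)g-1]$. By (2), these blocks lie in the window of every member of the batch. A layer that is not yet occupied carries a fixed dummy value.

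*2) Codebook Generation:* For each block $b$, layer $i$ and batch value $w$, draw an independent Poisson process $\mathcal C_{b,i}(w)$ in $\mathbb R^n$ with intensity $n^{c+1}(2\pi e q_i)^{-n/2}$. The constant $c$ is fixed in Appendix C.

*3) Transmission:* In block $b$, treat the layers in the order $i=m,\dots,1$. If layer $i$ carries the value $w$, select a point $\mathbf u_i\in\mathcal C_{b,i}(w)$ such that $\mathbf s_i=\mathbf u_i-\alpha_i\sum_{l>i}\mathbf s_l$ satisfies
$$\|\mathbf s_i\|^2\le nq_i-m,\qquad |\langle\mathbf s_i,\mathbf s_l\rangle|\le1\quad\text{for all }l>i. \tag{3}$$
Send $\mathbf X_b=\sum_i\mathbf s_i$, which satisfies (1). If a selection fails, send $\mathbf 0$.

### B. Decoding

A receiver whose batch occupies layer $i$ looks for the unique value $w$ for which there are points $\mathbf u^{(b)}\in\mathcal C_{b,i}(w)$ with
$$\sum_b\|\mathbf u^{(b)}-\alpha_i\mathbf Y_b\|^2\le\tau_i. \tag{4}$$
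The sum runs over the blocks of the batch. The threshold $\tau_i$ is fixed in Appendix C.

## IV. Main Results

Define
$$\gamma(P)=\frac{\arcsin^2(\tanh C)}{C\tanh C}.$$

**Theorem 1 (Converse).** For every moderate sequence,
$$\beta_-\ge\sqrt{V\max\left\{\frac{2\gamma(P)}{T+1},\ \frac{\tanh C}{T\tanh\big(\frac{T+1}{2T}C\big)}\right\}}. \tag{5}$$
If in addition $\log(1/\epsilon_n)/\log n\to\infty$, then (5) remains true when each $f_b$ may depend on any finite set of messages, past or future.

*Proof:* See Appendix B. ∎

**Theorem 2 (Achievability).** Let $m$ and $g$ satisfy (2), and put $d_i=(1+P)^{-(i-1)/m}-(1+P)^{-i/m}$. For every moderate sequence,
$$\beta_+\le\frac1{\sqrt{mg}}\sum_{i=1}^m\sqrt{d_i-d_i^2/2}. \tag{6}$$

*Proof:* See Appendix C. ∎

**Proposition 1.** The following hold for every moderate sequence.

1. If $T$ is odd, then
$$\sqrt{\gamma(P)}\sqrt{\frac{2V}{T+1}}\le\beta_-\le\beta_+\le\sqrt{\frac{2V}{T+1}}.$$
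2. For all $T\ge2$ and $P>0$, we have $\beta_->\sqrt{V/T}$. For fixed $T$, both ratios $\beta_\pm/\sqrt{V/T}$ tend to $1$ as $P\to\infty$.

*Proof:* For part 1, take $m=1$ and $g=(T+1)/2$, so that $d_1-d_1^2/2=V$. For part 2, the second term of the maximum in (5) exceeds $1/T$. Now take $m=T$ and $g=1$. As $P\to\infty$, we have $d_1\to1$, $d_i\to0$ for $i>1$, and $V\to1/2$. ∎

**Remark 1.** A moderate sequence may vanish arbitrarily slowly. By a diagonal argument, the right side of (5) is therefore also a lower bound on $\liminf_{\epsilon\to0}\liminf_{n\to\infty}\beta(n,\epsilon)$. Likewise, (6) bounds the corresponding double upper limit.

**Theorem 3 (Range of the strong converse).** Consider encoders of the form (1), fix $\epsilon\in(0,1)$, and let
$$\epsilon_T^\star=\frac{(2T-2)^{2T-2}}{(2T-1)^{2T-1}}.$$
If $\epsilon\le\epsilon_T^\star$, then $\frac1n\log M^*(n,\epsilon)\to C$. If $\epsilon>\epsilon_T^\star$, then $\liminf_n\frac1n\log M^*(n,\epsilon)>C$.

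*Proof:* See Appendix D. ∎

## V. Discussion on the Main Results and Related Works

### A. Batching

A Taylor expansion gives $\gamma(P)=1-P^4/720+O(P^5)$. For odd $T$, no code can reduce the asymptotic backoff of batching by a fraction larger than $1-\sqrt{\gamma(P)}$.

| $P$ | $\gamma(P)$ | Possible reduction |
|---|---|---|
| 1 | 0.9997 | less than 0.02% |
| 5 | 0.9892 | less than 0.55% |
| 10 | 0.9713 | less than 1.5% |
| 100 | 0.8326 | less than 8.8% |

The comparison with time sharing in [1] uses $P=5$ and unit noise at both receivers. For a stream at that operating point and odd $T$, batching already obtains almost all of the available gain.

### B. Marton Coding and Time Sharing

When $T=2$, at most two windows overlap at any time, as in [1], and batching reduces to time sharing. At $P=5$, Theorem 1 shows that any code needs at least $81\%$ of the time-sharing backoff. The two-layer scheme is slightly better than time sharing at $P=100$, and its ratio to time sharing tends to the optimal value $1/\sqrt2$ as $P\to\infty$.

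At high power, almost all of the dispersion falls on the lowest layer, whose codewords span a whole window. This effect sets in slowly. For $T=3$, the three-layer bound overtakes batching only at about 51 dB.

### C. Streaming

The proof of Theorem 1 explains why $(T+1)/2$ replaces the factor $T$ of [8]. We perturb the noise until the stream is above capacity, and decode the messages successively. A receiver that knows the previously decoded messages can undo part of the perturbation. What it cannot undo is controlled by its *load*, the information in its window about messages not yet decoded.

Since each receiver uses only its own window, the stream can be decoded forward or backward in time. A forward load and a backward load sum to at most $(T+1)C$. One of the two directions therefore has load at most $(T+1)C/2$.

### D. Fixed Error Probabilities

The bounds of [1] are expansions around the capacity at a fixed error probability. Theorem 3 shows that no such expansion describes the best stream code once $\epsilon>\epsilon_T^\star$. The threshold is $4/27$ for $T=2$ and is asymptotic to $1/(2eT)$.

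## VI. Conclusions

For a Gaussian broadcast stream with window-limited receivers, we have determined the dispersion as $P\to\infty$ for every $T$, and as $P\to0$ for odd $T$. For odd $T$ and the moderate powers tabulated above, joint encoding can improve very little on batching. We have also found the exact range of the strong converse.

The dispersion bounds do not coincide at finite $P$. For even $T$, a factor $(T+1)/T$ remains between them as $P\to0$. Closing these gaps, and treating unequal noise levels, remain open.

## Appendix A: Two Auxiliary Lemmas

The first lemma is known [18], [19]. We include its short proof.

**Lemma 1.** Let $D\ge1$. Suppose that each event $\mathcal E_k$, $k\ge1$, is independent of the family $(\mathcal E_j)_{j<k-D}$ and has probability at most $D^D/(D+1)^{D+1}$. Then with probability at least $(D/(D+1))^K$, none of $\mathcal E_1,\dots,\mathcal E_K$ occurs.

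*Proof:* Let $\pi_k$ be the probability that none of the first $k$ events occurs, with $\pi_k=1$ for $k\le0$. Then $\pi_k\ge\pi_{k-1}-\mathbb P[\mathcal E_k]\,\pi_{k-D-1}$. Suppose that $\pi_j\ge\frac D{D+1}\pi_{j-1}$ for all $j<k$. Then $\pi_{k-D-1}\le(\frac{D+1}D)^D\pi_{k-1}$, and so $\pi_k\ge\frac D{D+1}\pi_{k-1}$. ∎

**Lemma 2.** Let the encoders $f_b$ in (1) be random and independent. Let $e_k$ be the error probability of the optimal receiver $k$ given the encoders. If $\epsilon\ge0$, $\eta>0$ and $\mathbb E[(e_k-\epsilon)^+]\le\eta$ for all $k$, then an $(n,M,\epsilon+3T\eta)$-code exists.

*Proof:* The event $\{e_k>\epsilon+3T\eta\}$ has probability at most $1/(3T)$ and depends only on $f_{\mathcal I_k}$. By Lemma 1 with $D=T-1$, some choice of encoders avoids any given finite number of these events. Each $f_b$ ranges over a compact set, and $e_k$ is continuous in $f_{\mathcal I_k}$. By compactness, some choice avoids them all. ∎

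## Appendix B: Proof of Theorem 1

Put $\lambda=\log(1/\epsilon_n)$, so that $1\ll\lambda\ll n$ and $\mathbb Q^{-1}(\epsilon_n)\sim\sqrt{2\lambda}$. Let $\psi(r)$ be either $r$ or $\tanh r$, and define
$$\kappa=\frac{P+2}{2(P+1)},\qquad \Gamma=\kappa\int_0^C\frac{\sqrt{2\psi'(r)}}{\cosh r}\,dr,\qquad E=T\psi\Big(\frac{T+1}{2T}C\Big).$$
We have $2\kappa^2\tanh C=V$ and $\int_0^C dr/\cosh r=\arcsin(\tanh C)$. So the two values of $\Gamma/\sqrt E$ are the two bounds in (5).

Suppose, for a contradiction, that along a subsequence there are $(n,M,\epsilon_n)$-codes with
$$\log M\ge nC-\Delta,\qquad \Delta=\delta\sqrt{2n\lambda},\qquad 0<\delta<\Gamma/\sqrt E.$$
By appending one symbol to each block and increasing $\delta$ slightly, we may assume that $\|\mathbf X_b\|^2=nP$ always. Fix $\zeta\in(\delta/\Gamma,\,1/\sqrt E)$. Then fix an integer $L>4T$ and a number $\eta>0$ with
$$\zeta^2(E+T\eta)<1,\qquad (L-4T)\,\zeta\,(\Gamma-\eta)>L\delta. \tag{7}$$

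Call an event *negligible* if its probability is $e^{-\omega(\lambda)}$. Write $A\approx A'$ if $\{|A-A'|>xn\}$ is negligible for every fixed $x>0$.

### A. Selecting a Stretch of Blocks

Cut the blocks into consecutive *stretches* of $L$ blocks. Within a stretch, label the blocks $[1:L]$ and define
$$\mathcal S=[1:L-T+1],\qquad \partial=[1:T-1]\cup[L-T+2:L].$$
The messages in $\mathcal S$ are those whose windows lie inside the stretch. Between two consecutive stretches there are $T-1$ *straddling* messages, whose windows lie in the boundary sets $\partial$ of those stretches.

Let $W$ collect $W_{\mathcal S}$ and all messages on which the stretch depends. Put
$$H=\log\frac{p(\mathbf Y_\partial\mid W)}{p(\mathbf Y_\partial\mid W_{\mathcal S})}.$$
Throughout, $p$ refers to the original law $\mathbb P$ of the code.

For $\mathcal U\subseteq\mathcal S$ and a set of blocks $\mathcal J$, let $\mathbf x(w)$ be the input on $\mathcal J$ and $\mathbf d(w)=\mathbf x(w)-\mathbf x(W)$. Then
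$$\log\frac{p(\mathbf Y_{\mathcal J}\mid W)}{p(\mathbf Y_{\mathcal J}\mid W_{\mathcal U})}=-\log\sum_w p(w\mid W_{\mathcal U})\,e^{\langle\mathbf d(w),\mathbf Z_{\mathcal J}\rangle-\|\mathbf d(w)\|^2/2}. \tag{8}$$
Given $W$, this is a $2\sqrt{LnP}$-Lipschitz function of the noise. By Gaussian concentration, it deviates from its conditional mean by more than $x$ with probability at most $2e^{-x^2/(8LnP)}$. This applies in particular to $H$.

**Lemma 3.** Some stretch satisfies, with probability at least $e^{-o(\lambda)}$,
$$\mathbb E[H\mid W]\ge(T-1)(nC-\Delta)-O(\sqrt n). \tag{9}$$

*Proof:* Let $H_i$ be the value of $H$ in stretch $i$.

First consider encoders of the form (1), and put $a=(T-1)\log M-1$. Let $\mathcal E_i$ be the event that $H_i\ge a$ or that a message straddling stretches $i$ and $i+1$ is decoded wrongly. Then $\mathcal E_i$ is independent of $(\mathcal E_j)_{j<i-1}$. If all these events had probability at most $1/4$, Lemma 1 would show that the first $K$ are avoided with probability at least $2^{-K}$.

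When they are avoided, the conditional density of the boundary outputs of the first $K$ stretches is at most $e^{Ka}\prod_i p(\mathbf y_{\partial_i}\mid w_{\mathcal S_i})$. Under this product law, the boundary outputs are independent of the $(K-1)(T-1)$ straddling messages that are decoded from them. Hence
$$2^{-K}\le e^{Ka}M^{-(K-1)(T-1)}=e^{-K}M^{T-1},$$
which is false for large $K$. So some $i$ has $\mathbb P[H_i\ge a]\ge1/4-T\epsilon_n$. By concentration, (9) then holds with probability at least $1/10$.

Now consider general encoders, with $\lambda\gg\log n$. Apply Fano's inequality to the straddling messages between the first $n$ stretches. Subadditivity of differential entropy and independence of the messages give
$$\sum_{i=1}^n\mathbb E[H_i]\ge(n-1)(T-1)\big((1-\epsilon_n)\log M-\log2\big).$$
Thus some $i$ has $\mathbb E[H_i]\ge(T-1)(nC-\Delta)-O(1)$. By convexity of relative entropy, $\mathbb E[H_i\mid W]=O(n)$ surely. Markov's inequality now gives (9) with probability $\Omega(n^{-1/2})=e^{-o(\lambda)}$. ∎

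From now on we work in this stretch. Let $q$ denote the i.i.d. $\mathcal N(0,1+P)$ density, and put
$$\imath_b=\log\frac{p(\mathbf Y_b\mid\mathbf X_b)}{q(\mathbf Y_b)},\qquad G=\sum_{b=1}^L\imath_b-H-|\mathcal S|\log M.$$
Every randomized estimate $\tilde W_{\mathcal S}$ based on $\mathbf Y_{[1:L]}$ satisfies
$$\mathbb P[\tilde W_{\mathcal S}=W_{\mathcal S},\ G\le-x]\le e^{-x}. \tag{10}$$
Indeed, $G\le-x$ means that
$$p(w)\,p(\mathbf y\mid w)\le e^{-x}q(\mathbf y)\,p(w\mid w_{\mathcal S},\mathbf y_\partial).$$
Sum over those $w$ for which $w_{\mathcal S}$ equals the estimate, and integrate over $\mathbf y$.

### B. Estimation Profiles

Write $\mathbf Y_b=\mathbf Y_b(1)$, where $\mathbf Y_b(t)=t\mathbf X_b+\mathbf B_b(t)$ and the $\mathbf B_b$ are independent standard Brownian motions in $\mathbb R^n$. A decoder can generate these paths from their endpoints by adding independent Brownian bridges. So (10) also covers decoders that use the paths. Integrals without limits are over $[0,1]$.

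A *view* is a triple $v=(b,\mathcal U,\mathcal J)$ with $b\in[1:L]$, $\mathcal U\subseteq\mathcal S$ and $\mathcal J\subseteq[1:L]\setminus\{b\}$. Define
$$\hat{\mathbf X}_v(t)=\mathbb E\big[\mathbf X_b\mid W_{\mathcal U},\mathbf Y_{\mathcal J},(\mathbf Y_b(s))_{s\le t}\big],\qquad \mathbf e_v=\mathbf X_b-\hat{\mathbf X}_v.$$
Note that $\|\mathbf e_v\|^2\le4nP$.

We use two standard filtering facts [21, Ch. 7]. First, the innovation $\boldsymbol\nu_v(t)=\mathbf B_b(t)+\int_0^t\mathbf e_v\,ds$ is a Brownian motion in the filtration of the view. Second,
$$\ell_v(s):=\log\frac{p(\mathbf Y_b(s)\mid\mathbf X_b)}{p(\mathbf Y_b(s)\mid W_{\mathcal U},\mathbf Y_{\mathcal J})}=\frac12\int_0^s\|\mathbf e_v\|^2dt+\int_0^s\langle\mathbf e_v,d\mathbf B_b\rangle.$$

By the exponential martingale inequality, a Brownian integral with quadratic variation surely $O(n)$ is $\approx0$. Also, $\ell_v(s)$ is a difference of two expressions of the form (8), with the input of block $b$ scaled by $\sqrt s$. Hence, for each $s$,
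$$\int_0^s\|\mathbf e_v\|^2dt\approx2\,\mathbb E[\ell_v(s)\mid W]. \tag{11}$$

For each $w$, the functions $s\mapsto\frac2n\mathbb E[\ell_v(s)\mid W=w]$ vanish at $0$, are nondecreasing, and are $4P$-Lipschitz. There are finitely many views, so the tuple of these functions lies in a fixed compact set. Partition that set into at most $\lambda$ cells whose diameters tend to zero.

By Lemma 3, there is then a set $\mathcal W$ of values of $W$, of probability at least $e^{-o(\lambda)}$, on which (9) holds and the tuple lies in one cell. After passing to a subsequence, there are functions $0\le\mu_v\le4P$ such that
$$\tfrac2n\,\mathbb E[\ell_v(s)\mid W=w]\to\int_0^s\mu_v\,dt$$
uniformly in $s$ and $w\in\mathcal W$.

Let $\mathbb P_0=\mathbb P[\,\cdot\mid W\in\mathcal W]$. We keep the densities and estimators defined under $\mathbb P$. Since $\mathbb P_0\le e^{o(\lambda)}\mathbb P$, negligible events remain negligible, and each receiver errs with $\mathbb P_0$-probability at most $e^{-\lambda+o(\lambda)}$. By (11) and approximation with step functions, under $\mathbb P_0$,
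$$\int\phi\,\|\mathbf e_v\|^2dt\approx n\int\phi\,\mu_v\,dt\quad\text{for every bounded measurable }\phi. \tag{12}$$

Let $I_0$ denote mutual information under $\mathbb P_0$. The difference between $\mathbb E_0[\ell_v(s)]$ and $I_0(\mathbf X_b;\mathbf Y_b(s)\mid W_{\mathcal U},\mathbf Y_{\mathcal J})$ is a conditional relative entropy. It lies between $0$ and $D(\mathbb P_0\|\mathbb P)=o(n)$. Therefore
$$\tfrac1nI_0(\mathbf X_b;\mathbf Y_b(s)\mid W_{\mathcal U},\mathbf Y_{\mathcal J})\to\frac12\int_0^s\mu_v\,dt. \tag{13}$$
Put $R_v=\frac12\int\mu_v\,dt$ and $\sigma_v=(\int dt/\mu_v)^{-1}$, with $\sigma_v=0$ if the integral diverges.

**Lemma 4.** For every view, $\sigma_v\le2\tanh R_v$.

*Proof:* Define $z$ by $1+z=e^{2R_v}$. Jointly with the input and the conditioning variables, $\mathbf Y_b(s)/\sqrt s$ has the law of $\sqrt s\,\mathbf Y_b+\sqrt{1-s}\,\mathbf Z'$, where $\mathbf Z'$ is fresh standard Gaussian noise. The conditional entropy power inequality and (13) give
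$$\int_0^s\mu_v\,dt\ge\log(1+zs),$$
with equality at $s=1$.

The function $u(t)=(1+zt)/(1+z/2)$ is nondecreasing and has integral $1$. The Cauchy–Schwarz inequality, followed by integration by parts, yields
$$\sigma_v\le\int u^2\mu_v\,dt\le\int u^2\frac z{1+zt}\,dt=\frac{2z}{z+2}=2\tanh R_v.\qquad∎$$

### C. Selecting a Decoding Order

For a center $k_0\in\mathcal S$, order both the messages and the blocks as
$$k_0-1,\ k_0-2,\ \dots,\ 1,\ k_0,\ k_0+1,\ \dots$$
Let $\mathcal B(k)$ be the set of indices that precede $k$. Assign to receiver $k$ and block $b$ the view $(b,\mathcal B(k),\mathcal B(b))$, and write $R_{k,b}$ for its value of $R_v$. The *load* of receiver $k$ is
$$\Lambda_k=\sum_{b\in\mathcal I_k}R_{k,b}.$$

**Lemma 5.** There is a center $k_0$ for which $\Lambda_k\le(T+1)C/2$ for all $k\in\mathcal S\setminus[k_0-T+1:k_0]$.

*Proof:* For $k\ge k_0$, the load is the same as in the natural order $1,2,\dots$. Let $k_0$ be the largest index whose load in the natural order exceeds $(T+1)C/2$. If there is none, take $k_0=1$. It remains to treat indices $j\le k_0-T$.

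Put $\mathcal U=\mathcal B(j)=[j+1:k_0-1]$ and $\mathcal A=[j:k_0+T-1]$. The messages in $\mathcal U$ are decoded from $\mathbf Y_{\mathcal A}$, and their entropy under $\mathbb P_0$ is at least $|\mathcal U|\log M-o(n)$. By Fano's inequality, $I_0(W_{\mathcal U};\mathbf Y_{\mathcal A})\ge|\mathcal U|nC-o(n)$. Also $I_0(W;\mathbf Y_{\mathcal A})\le|\mathcal A|nC$ and $|\mathcal A|-|\mathcal U|=T+1$. Hence
$$I_0(W;\mathbf Y_{\mathcal A}\mid W_{\mathcal U})\le(T+1)nC+o(n).$$

Expand the left side by the chain rule, taking the blocks in the chosen order. All terms are nonnegative. By (13), the terms with $b\in\mathcal I_j$ sum to $n\Lambda_j+o(n)$. The terms with $b\in\mathcal I_{k_0}$ sum to at least $n\Lambda_{k_0}-o(n)$, because conditioning on more messages and on more of the other blocks reduces the entropy of $\mathbf Y_b$.

The two windows are disjoint, so $\Lambda_j+\Lambda_{k_0}\le(T+1)C$. Since $\Lambda_{k_0}>(T+1)C/2$, the claim follows. ∎

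Fix this center, and let
$$\mathcal T=[T:L-T+1]\setminus[k_0-T+1:k_0+T-1].$$
Then $|\mathcal T|\ge L-4T$ and $\mathcal T\cap\partial=\emptyset$. Every receiver that observes a block of $\mathcal T$ belongs to $\mathcal S$ and satisfies the bound of Lemma 5. Since $\psi$ is concave and increasing, every such receiver $k$ has
$$\sum_{b\in\mathcal I_k}\psi(R_{k,b})\le E. \tag{14}$$

### D. Constructing the Perturbation

Itô's formula and $\|\mathbf X_b\|^2=nP$ give
$$\imath_b=nC+\int\langle\boldsymbol\xi_b,d\mathbf B_b\rangle,\qquad \boldsymbol\xi_b(t)=\frac{\mathbf X_b-P\mathbf B_b(t)}{1+P}. \tag{15}$$
Run the Brownian motions one after another in the chosen order, in a filtration that contains $W$ from the start.

The next lemma provides a drift $\mathbf h_b$ that will be used to lower $\imath_b$. Receiver $k$ can cancel all of it except a residual $\mathbf r_{k,b}$.

**Lemma 6.** For each $b\in\mathcal T$ there are adapted processes $\mathbf h_b$ and $\mathbf r_{k,b}$, $k\in[b-T+1:b]$, with norms surely $O(\sqrt n)$ and the following properties.

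1. Outside a $\mathbb P_0$-negligible event, $\int\langle\boldsymbol\xi_b,\mathbf h_b\rangle\,dt\ge n(\Gamma-\eta)$.
2. Outside a $\mathbb P_0$-negligible event, $\int\|\mathbf r_{k,b}\|^2dt\le n(\psi(R_{k,b})+\eta)$.
3. The vector $\int(\mathbf h_b-\mathbf r_{k,b})\,dt$ is a function of $W_{\mathcal B(k)}$ and the output paths.

*Proof:* Number the receivers of block $b$ as $1,\dots,T$ in the decoding order, and index their views accordingly. These views are nested.

Add an estimator $\hat{\mathbf X}_0(t)$, defined as the projection of $P\mathbf Y_b(t)/(1+Pt)$ onto the ball of radius $\sqrt{nP}$. Uniformly in $t$, we have $\|\mathbf B_b(t)\|^2\approx nt$ and $\langle\mathbf X_b,\mathbf B_b(t)\rangle\approx0$. Since $P^2t/(1+Pt)\le P^2/(1+P)<P$, the projection is inactive outside a negligible event. When it is inactive,
$$\mathbf e_0:=\mathbf X_b-\hat{\mathbf X}_0=\frac{1+P}{1+Pt}\,\boldsymbol\xi_b.$$
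Thus (12) holds for $\mathbf e_0$ with $\mu_0(t)=P/(1+Pt)$. The corresponding harmonic mean is $\sigma_0=2\tanh C$.

*Inner products.* For $i<j$, the process $\mathbf a=\phi\cdot(\mathbf e_i-\mathbf e_j)=\phi\cdot(\hat{\mathbf X}_j-\hat{\mathbf X}_i)$ is adapted to view $j$ and has norm $O(\sqrt n)$. Hence
$$\int\langle\mathbf a,\mathbf e_j\rangle\,dt=\int\langle\mathbf a,d\boldsymbol\nu_j\rangle-\int\langle\mathbf a,d\mathbf B_b\rangle\approx0$$
under $\mathbb P$, and so also under $\mathbb P_0$. Together with (12), this gives
$$\int\phi\,\langle\mathbf e_i,\mathbf e_j\rangle\,dt\approx n\int\phi\,\mu_{\max(i,j)}\,dt. \tag{16}$$
Applying (16) to $\|\mathbf e_i-\mathbf e_j\|^2\ge0$ shows that $\mu_i\ge\mu_j$ almost everywhere for $i<j$. So $\sigma_0\ge\dots\ge\sigma_T\ge\sigma_{T+1}:=0$.

*Definition of the processes.* Define $\rho_j$ by $\sigma_j=2\tanh\rho_j$. Then $\rho_0=C$, and $\rho_j\le R_j$ for $1\le j\le T$ by Lemma 4. For $0\le j\le T$, choose $y_j\ge0$ with
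$$y_j^2(\sigma_j-\sigma_{j+1})=\psi(\rho_j)-\psi(\rho_{j+1}),$$
and put $a_j=y_j-y_{j-1}$, where $y_{-1}=0$.

For a small $\varsigma>0$, let $u_j(t)=\sigma_j'/(\mu_j(t)+\varsigma)$, with $\sigma_j'$ chosen so that $\int u_j\,dt=1$. These functions are bounded, and $\sigma_j'\to\sigma_j$ as $\varsigma\to0$. Define
$$\mathbf h_b=\sum_{j=0}^Ta_ju_j\mathbf e_j,\qquad \mathbf r_i=y_iu_i\mathbf e_i+\sum_{j>i}a_ju_j\mathbf e_j,$$
where $\mathbf r_i$ is the residual of the $i$th receiver.

*Property 1.* By (16),
$$\int\langle\boldsymbol\xi_b,\mathbf h_b\rangle\,dt\approx n\sum_ja_j\int\frac{1+Pt}{1+P}\,u_j\mu_j\,dt.$$
We have $u_j\mu_j=\sigma_j'-\varsigma u_j$ and $\int\frac{1+Pt}{1+P}dt=\kappa$. As $\varsigma\to0$, the sum therefore tends to
$$\kappa\sum_ja_j\sigma_j=\kappa\sum_j\sqrt{\big(\psi(\rho_j)-\psi(\rho_{j+1})\big)(\sigma_j-\sigma_{j+1})}\ \ge\ \Gamma.$$
The last step is the Cauchy–Schwarz inequality on each interval $[\rho_{j+1},\rho_j]$.

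*Property 2.* Write $\mathbf r_i=\sum_{j\ge i}c_ju_j\mathbf e_j$, so that $c_i+\dots+c_j=y_j$. By (16),
$$\int\|\mathbf r_i\|^2dt\approx n\Big[\sum_{j,l\ge i}c_jc_l\,\sigma'_{\max(j,l)}-\varsigma\int\Big(\sum_{j\ge i}c_ju_j\Big)^2dt\Big].$$
The subtracted term is nonnegative. As $\varsigma\to0$, the double sum tends to
$$\sum_{j\ge i}y_j^2(\sigma_j-\sigma_{j+1})=\psi(\rho_i)\le\psi(R_i).$$
A sufficiently small fixed $\varsigma$ thus gives properties 1 and 2.

*Property 3.* Each $u_j$ has integral $1$, so the unknown input cancels:
$$\int(\mathbf h_b-\mathbf r_i)\,dt=\sum_{j\le i}a_j\int\big(u_i\hat{\mathbf X}_i-u_j\hat{\mathbf X}_j\big)\,dt.$$
Every estimator on the right is computable from view $i$. ∎

### E. Changing the Measure

Put $\theta=\zeta\sqrt{2\lambda/n}$, and set $\mathbf h_b=\mathbf r_{k,b}=\mathbf 0$ for $b\notin\mathcal T$. Define
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\exp\Big(-\theta\sum_b\int\langle\mathbf h_b,d\mathbf B_b\rangle-\frac{\theta^2}2\sum_b\int\|\mathbf h_b\|^2dt\Big).$$
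By Girsanov's theorem, under $\mathbb P_1$ the processes $\tilde{\mathbf B}_b(t)=\mathbf B_b(t)+\theta\int_0^t\mathbf h_b\,ds$ are independent Brownian motions. They are independent of $W$, whose law is the same as under $\mathbb P_0$.

The density has second moment $e^{O(\lambda)}$. By the Cauchy–Schwarz inequality, every event that is negligible under $\mathbb P$ or $\mathbb P_0$ is therefore negligible under $\mathbb P_1$.

*1) Under $\mathbb P_1$ the stretch cannot be decoded.* By (15) and property 1,
$$\sum_b\imath_b\le LnC-|\mathcal T|\,n\theta(\Gamma-\eta)+O_{\mathbb P}(\sqrt n).$$
The law of $(W,\mathbf Y_\partial)$ is the same under $\mathbb P_0$ and $\mathbb P_1$, because $\mathcal T\cap\partial=\emptyset$. By (9) and concentration, $H\ge(T-1)(nC-\Delta)-O_{\mathbb P}(\sqrt n)$. Hence
$$G\le\big(L\delta-(L-4T)\zeta(\Gamma-\eta)\big)\sqrt{2n\lambda}+O_{\mathbb P}(\sqrt n).$$
By (7), there is $c_0>0$ with $\mathbb P_1[G\le-c_0\sqrt{n\lambda}]\to1$. With $x=c_0\sqrt{n\lambda}\gg\lambda$, the event in (10) is negligible. So every estimate based on the output paths satisfies
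$$\mathbb P_1[\tilde W_{\mathcal S}=W_{\mathcal S}]\to0. \tag{17}$$

*2) Under $\mathbb P_1$ the stretch can be decoded.* Fix $k\in\mathcal S$. By property 3, a decoder that knows $W_{\mathcal B(k)}$ can form
$$\mathbf Y_b'=\mathbf Y_b+\theta\int(\mathbf h_b-\mathbf r_{k,b})\,dt=\mathbf X_b+\tilde{\mathbf B}_b(1)-\theta\int\mathbf r_{k,b}\,dt,\qquad b\in\mathcal I_k.$$
Let $\mathcal F_k$ be the event that the original receiver $k$ errs on these corrected outputs. Define
$$\frac{d\mathbb P_2}{d\mathbb P_1}=\exp\Big(\theta\sum_{b\in\mathcal I_k}\int\langle\mathbf r_{k,b},d\tilde{\mathbf B}_b\rangle-\frac{\theta^2}2\sum_{b\in\mathcal I_k}\int\|\mathbf r_{k,b}\|^2dt\Big).$$
Under $\mathbb P_2$, the vectors $\mathbf Y_b'-\mathbf X_b$ are independent standard Gaussians, independent of $W$, and $W$ has its $\mathbb P_0$ law. So $\mathbb P_2[\mathcal F_k]\le e^{-\lambda+o(\lambda)}$.

Under $\mathbb P_1$, property 2 and (14) give
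$$\log\frac{d\mathbb P_1}{d\mathbb P_2}\le\zeta^2(E+T\eta)\lambda+O_{\mathbb P}(\sqrt\lambda).$$
By (7), there is $c_1<1$ such that this is at most $c_1\lambda$ with probability tending to one. Thus
$$\mathbb P_1[\mathcal F_k]\le e^{c_1\lambda}\,\mathbb P_2[\mathcal F_k]+o(1)\to0.$$

Now decode $W_{\mathcal S}$ in the chosen order, using the earlier decisions in place of $W_{\mathcal B(k)}$. This decoder is correct unless some $\mathcal F_k$ occurs. Since $|\mathcal S|$ is fixed, it succeeds with $\mathbb P_1$-probability tending to one. This contradicts (17) and proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

Put $N=mgn$, $x=\log(9T/\epsilon_n)$, $V_i=d_i-d_i^2/2$ and $\bar s=\frac1m\sum_i\sqrt{V_i}$. Choose the power levels so that
$$R_i:=\frac12\log\frac{1+p_i}{1+p_{i-1}}=\frac Cm+\sqrt{\frac{2x}N}\,\big(\sqrt{V_i}-\bar s\big).$$
These rates sum to $C$, so $p_m=P$. Let $d_i'=(1+p_{i-1})^{-1}-(1+p_i)^{-1}$, which tends to $d_i$. Direct calculation gives
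$$(1-\alpha_i)^2q_i+\alpha_i^2(1+p_{i-1})=\alpha_i^2/d_i'=q_ie^{-2R_i}. \tag{18}$$
We bound three error events.

*1) A selection fails.* Take an $(m-1)$-dimensional subspace containing the vectors $\mathbf s_l$, $l>i$. For large $n$, the set (3) contains the product of two balls. One has radius $(nP)^{-1/2}$ and lies in this subspace, and the other has radius $\sqrt{nq_i-m-1}$ and lies in its orthogonal complement.

By Stirling's formula, the volume is at least $n^{-c}(2\pi eq_i)^{n/2}$ for a constant $c$. This fixes $c$ in Section III. Each selection then fails with probability at most $e^{-n}$. For large $n$, some selection in the blocks of a given batch fails with probability at most $e^{-x}$.

*2) The selections succeed but the correct value fails (4).* In each block,
$$\mathbf u_i-\alpha_i\mathbf Y_b=(1-\alpha_i)\mathbf s_i-\alpha_i\sum_{l<i}\mathbf s_l-\alpha_i\mathbf Z_b.$$
Given the selected points, the sum in (4) is $\alpha_i^2$ times a noncentral chi-square variable with $N$ degrees of freedom. By (3) and (18), its noncentrality satisfies $\nu\le N(1/d_i'-1)+O(1)$.

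Such a variable exceeds $N+\nu+2\sqrt{(N+2\nu)x}+2x$ with probability at most $e^{-x}$ [22, Lemma 8.1]. This event therefore has probability at most $e^{-x}$ for a threshold of the form
$$\tau_i=Nq_ie^{-2R_i}\Big(1+(2+o(1))\sqrt{2V_ix/N}\Big).$$

*3) A wrong value passes (4).* The Poisson processes of a wrong value are independent of the outputs. The expected number of its tuples that satisfy (4) equals the product of their intensities times the volume of an $N$-dimensional ball of radius $\sqrt{\tau_i}$. That volume is at most $(2\pi e\tau_i/N)^{N/2}$. So the expected number is at most
$$n^{(c+1)mg}\Big(\frac{\tau_i}{Nq_i}\Big)^{N/2}\le\exp\Big(-gnC+\bar s\sqrt{2Nx}+o(\sqrt{nx})\Big).$$
There are fewer than $M^g$ wrong values. The union bound is therefore at most $e^{-x}$ for a choice of $M$ with
$$\log M=nC-(1+o(1))\,\bar s\sqrt{m/g}\,\sqrt{2nx}.$$

Each receiver thus has mean error probability at most $3e^{-x}=\epsilon_n/(3T)$. Lemma 2 gives an $(n,M,\epsilon_n)$-code. Since $\sqrt{2x}\sim\mathbb Q^{-1}(\epsilon_n)$, this proves (6). ∎

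## Appendix D: Proof of Theorem 3

Put $D=2T-2$, so that $\epsilon_T^\star=D^D/(D+1)^{D+1}=\max_{0\le z\le1}z(1-z)^D$.

### A. The Case $\epsilon\le\epsilon_T^\star$

The error event of receiver $k$ depends only on $W_{[k-T+1:k+T-1]}$ and $\mathbf Z_{\mathcal I_k}$. It is therefore independent of the family of error events with indices below $k-D$. By Lemma 1, the first $K$ messages are all decoded correctly with probability at least $(D/(D+1))^K$, whatever the value of $n$.

These messages are decoded from $n(K+T-1)$ channel uses. Fix the other messages at their most favorable values. The strong converse for the Gaussian channel [2] then gives
$$\limsup_n\tfrac1n\log M^*(n,\epsilon)\le\frac{K+T-1}K\,C.$$
Let $K\to\infty$. Time sharing gives the matching lower bound.

### B. The Case $\epsilon>\epsilon_T^\star$

We use time sharing with slot lengths that depend on the messages.

*1) Flags.* Fix $\epsilon'\in(\epsilon_T^\star,\epsilon)$. Set $z_j=0$ for $j\le0$, and
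$$z_j=\min\Big\{1,\ \epsilon'\Big/\prod_{i=1}^D(1-z_{j-i})\Big\}\qquad\text{for }j\ge1,$$
stopping at the first index $J$ with $z_J=1$. By induction the sequence is nondecreasing. The index $J$ is finite, since otherwise the limit would satisfy $z(1-z)^D=\epsilon'>\epsilon_T^\star$.

The code has period $K=J+D$, and we describe the first period. For $j\in[1:J]$, define the flag
$$F_j=\mathbb 1\{W_{j+T-1}\le z_jM\}.$$
Set $F_j=0$ for all other $j$. The flags are independent, $F_J=1$ surely, and $\mathbb P[F_j=1]\to z_j$ as $M\to\infty$.

*2) Slots.* Let $A_j=A_0D^{-j}$ and $\delta=A_J/K$, where $A_0>0$. Each message starts with a fraction $1/T$ of each block in its window. Fractions are then transferred as follows.

- If $F_j=1$, then in block $j+T-1$, message $j$ gives $A_j$ to each of the messages $j+1,\dots,j+T-2$, and gives $TA_j$ to message $j+T-1$.
- If $F_j=1$, then in block $j+D$, message $j+T-1$ gives $A_j$ to each of the messages $j+T,\dots,j+D$.
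- For each $k\in[1:K-1]$, in block $k+1$, message $k+1$ gives $k\delta$ to message $k$.

Every transfer is between messages that are open in its block. The message that determines $F_j$ is open in both blocks where $F_j$ is used. So the allocation respects (1). For small $A_0$, all fractions remain positive.

The total share of message $k\in[1:K]$ is
$$1+\delta+\sum_{j=k-D}^{k-1}A_jF_j-DA_kF_k-A_J\mathbb 1\{k=K\}.$$
For $k=K$, the last term is cancelled by the summand $A_JF_J$. Also $A_j\ge DA_k$ whenever $j<k$. So the share is at least $1+\delta$ unless $F_k=1$ and $F_{k-1}=\dots=F_{k-D}=0$. This event is impossible for $k>J$. For $k\le J$, its probability tends to
$$z_k\prod_{i=1}^D(1-z_{k-i})\le\epsilon'.$$

*3) Coding.* Fix $P'<P$. At most two flags affect any block. Send them by antipodal repetition, at power $P'$, in the first $\lceil\sqrt n\rceil$ symbols. Divide the remaining symbols according to the fractions above.

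Fill each slot with $\mathcal N(0,P')$ code symbols, drawn independently for every block, position, message index and message value. Replace a block by zeros if it violates the power constraint. This has vanishing probability.

Each receiver learns its slots with probability tending to one. Given all the messages, the slots are fixed and independent of the codebook. At any rate below $\frac{1+\delta}2\log(1+P')$, the usual random coding argument therefore gives vanishing error probability whenever the share is at least $1+\delta$. The convergence is uniform in $k$, by periodicity.

Lemma 2 now gives a deterministic code whose error probabilities are all at most $\epsilon'+o(1)<\epsilon$. Letting $P'\to P$ yields
$$\liminf_n\tfrac1n\log M^*(n,\epsilon)\ge(1+\delta)C>C.\qquad∎$$
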